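# The Price of Forgetting: Asymptotically Sharp Guarantees for Memoryless CVaR Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing the conditional value at risk (CVaR) of the return generally requires memory, yet many risk-sensitive reinforcement learning methods search over policies that have none. We determine what this costs. Consider a finite episodic Markov decision process with nonnegative rewards and returns in $[0,1]$. Suppose that some policy has CVaR at least $v$ at level $\alpha$, and let $L=\ln(1/(\alpha v))$. We give a polynomial-time planning algorithm that finds a deterministic policy, depending only on the current state and time, with CVaR at least $(1-o(1))\,v\ln L/L$ as $L\to\infty$. For $\alpha\le1/2$ and $v\le1/3$ this is optimal, including the leading constant, in two senses. First, some instances have no memoryless policy above $(1+o(1))\,v\ln L/L$. Second, exceeding this value is NP-hard even when a deterministic memoryless policy is optimal among all policies. We also show that if a policy in a discounted problem cannot use time either, the worst-case guarantee falls to $\alpha^{\Theta(1)}$, for fixed discount $\gamma$ and fixed $v<\gamma^2$.

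## 1 Introduction

A decision rule is easiest to inspect and deploy when it is a table from situations to actions. A dosing chart, for instance, can be reviewed by a clinician and followed without a record of how treatment has gone so far. If the goal is expected return in a Markov decision process (MDP), such a table is as good as any policy. This is no longer true if the goal is to protect against poor outcomes, because the risks worth taking depend on what has already been gained.

A standard objective of the second kind is the conditional value at risk (CVaR), the average return over the lowest $\alpha$-fraction of episodes. Keramati et al. (2020) introduced optimistic exploration for this objective. Like the risk-sensitive agents of Dabney et al. (2018), their method looks for a stationary policy. They note that this restriction can be suboptimal, and suggest on the basis of their experiments that it usually preserves a high CVaR. Exploration cannot recover what a policy class leaves out, so two questions come first. How much CVaR can a policy without memory always retain? And how much of it can be found efficiently?

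In this paper we show that the two questions have asymptotically the same answer. Take an episodic MDP with nonnegative rewards and returns in $[0,1]$, in which CVaR $v$ is achievable. Allow the policy to see the current state and time. Then the CVaR that can be guaranteed is

$$(1+o(1))\;v\cdot\frac{\ln\ln\frac1{\alpha v}}{\ln\frac1{\alpha v}}\qquad\text{as }\alpha v\to0,\quad \alpha\le\tfrac12,\ v\le\tfrac13 .$$

The bound does not depend on the horizon or on the numbers of states and actions. A polynomial-time algorithm attains it, and an explicit MDP shows that it cannot be improved. Improving it is NP-hard even on instances where memory is unnecessary.

The usual way to obtain a memoryless risk-averse policy is to optimize exponential utility. We show that this misses the doubly logarithmic factor. Our algorithm instead solves a problem in which rewards drive a Poisson counter, and then acts as if the counter never moved. A new tail inequality bounds the damage by the difference between the optimal values at two adjacent counter positions. These differences telescope, so one of them is small.

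For the hardness result we give a general reduction. It turns any finite episodic example in which memory helps into an NP-hard promise problem with almost the same gap. Finally, we show that access to time matters. In discounted MDPs, with $\gamma$ and $v<\gamma^2$ fixed, stationary policies can guarantee only a power of $\alpha$.

## 2 Background and Notation

For a bounded random variable $Z$ and $\alpha\in(0,1)$, define (Rockafellar and Uryasev 2000)

$$\operatorname{CVaR}_\alpha(Z)=\sup_b\Big\{b-\tfrac1\alpha\,\mathbb E(b-Z)^+\Big\}.$$

An **episodic MDP** has finite layers of states $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$ and finite action sets. An action at $s\in\mathcal S_t$, $t<H$, produces a pair $(r,s')$ from a finitely supported law, with $r\ge0$ and $s'\in\mathcal S_{t+1}$. The return $Z$ is the sum of the rewards. We assume $Z\le1$ on every trajectory from $s_0$.

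A *policy* may be randomized and may use the whole history. It is *memoryless* if its action distribution depends only on the current state, which here includes the time. We write $\operatorname{CVaR}_\alpha(\pi)$ for the CVaR of its return from $s_0$. Given a target $v\in(0,1]$, put

$$L=\ln\frac1{\alpha v},\qquad K=\ln L .$$

Throughout, $L_0$ denotes a sufficiently large absolute constant.

**Discounted problems.** A discounted MDP with rewards in $[0,1-\gamma]$ becomes episodic if we unroll it for $H$ steps and multiply the rewards at time $t$ by $\gamma^t$. This lowers returns by at most $\gamma^H$, so our guarantees apply to its time-dependent Markov policies. Conversely, multiplying the rewards of layer $t$ by $\gamma^{-t}$ turns an episodic MDP into a discounted one with the same returns. Its stationary policies are exactly the memoryless ones. Our negative results therefore apply to stationary policies as well.

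## 3 Poisson Counter Operator

Fix a rate $\lambda>0$ and let

$$w_i(x)=e^{-\lambda x}\frac{(\lambda x)^i}{i!},\qquad \ell_j(x)=\sum_{i=0}^j w_i(x).$$

Imagine that a reward $r$ produces a Poisson number of ticks with mean $\lambda r$. An agent who wants more than $j$ ticks can minimize its failure probability by dynamic programming. Set $\Psi_{-1}\equiv0$. For $j\ge0$, set $\Psi_j=1$ on $\mathcal S_H$, and on earlier layers let

$$\Psi_j(s)=\min_a\ \mathbb E\Big[\sum_{i=0}^j w_i(r)\,\Psi_{j-i}(s')\ \Big|\ s,a\Big].\tag{1}$$

This agent needs memory, because it lowers $j$ whenever a tick arrives. The **frozen-counter policy** $\pi_{\lambda,j}$ uses one fixed $j$ throughout: at every state it plays a minimizer in (1) for that $j$. It is deterministic and memoryless. Write

$$D_j=\Psi_j-\Psi_{j-1}\ \ge 0$$

for the cost of needing one more tick. The policy $\pi_{\lambda,0}$ minimizes $\mathbb E e^{-\lambda Z}$, so it is the classical exponential-utility policy.

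## 4 Theoretical Analysis

We first bound the whole return distribution of a frozen-counter policy.

**Proposition 1.** *For every $\lambda>0$, $j\ge0$, $x\ge0$ and state $s$, the return of $\pi_{\lambda,j}$ from $s$ satisfies*

$$\mathbb P(Z\le x)\ \le\ \Psi_{j-1}(s)+e^{\lambda x}D_j(s).$$

For $j=0$ this is the Chernoff bound. For larger $j$, the exponential factor multiplies only one increment of the failure probability. Choosing $j$ to make that increment small gives our main guarantee.

**Theorem 1.** *Suppose that some policy in an episodic MDP has $\operatorname{CVaR}_\alpha\ge v>0$. In time polynomial in the input size and $L$, Algorithm 1 returns a deterministic memoryless policy $\pi$ with $\operatorname{CVaR}_\alpha(\pi)\ge v/(4L+4)$. If $L\ge L_0$, then also*

$$\operatorname{CVaR}_\alpha(\pi)\ \ge\ v\,\frac{\ln L-5\ln\ln L-6}{L}.$$

The same argument applies to chance constraints.

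**Corollary 1.** *Suppose that some policy has $\mathbb P(Z<b)\le e^{-L}$, where $b>0$ and $L\ge L_0$ are now arbitrary. Then some frozen-counter policy has*

$$\mathbb P\Big(Z\le b\,\frac{\ln L-3\ln\ln L-2}{L}\Big)\le\Big(1+\frac3{\ln L}\Big)e^{-L}.$$

Tuning an exponential utility cannot give the factor $\ln L$ in Theorem 1.

**Proposition 2.** *For every $\alpha\le1/4$ there is a one-step MDP in which CVaR $1/4$ is achievable, but for every $\lambda>0$ the minimizer of $\mathbb Ee^{-\lambda Z}$ has CVaR $\ln2/\ln\frac{1-\alpha}{\alpha}$.*

Next we show that no method can improve the leading term of Theorem 1.

**Theorem 2.** *Let $\alpha\le1/2$, $v\le1/3$ and $L\ge L_0$. There is an episodic MDP in which some policy has $\operatorname{CVaR}_\alpha\ge v$, while every memoryless policy, randomized or not, has*

$$\operatorname{CVaR}_\alpha(\pi)\ \le\ v\,\frac{\ln L+2}{L}.$$

*Its data are rational if $\alpha$ and $v$ are.*

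One might still hope to find a good memoryless policy whenever one exists. The following reduction rules this out unless P = NP. It concerns return laws only, so it is not specific to CVaR.

**Theorem 3.** *Fix an episodic MDP $M$ with rational data, and $\eta>0$. There is a polynomial-time map from 3-CNF formulas $\varphi$ to episodic MDPs $M_\varphi$ with these properties.*

1. *The policies of $M_\varphi$ and of $M$ achieve the same set of return laws.*
2. *If $\varphi$ is satisfiable, the return law of every deterministic history-dependent policy of $M$ is achieved by a deterministic memoryless policy of $M_\varphi$.*
3. *Otherwise, the return law of every memoryless policy of $M_\varphi$ is within total variation $\eta$ of that of a memoryless policy of $M$.*

**Corollary 2.** *Fix rational $\alpha\le1/2$ and $v\le1/3$ with $L\ge L_0$. It is NP-hard to distinguish between episodic MDPs in which*

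- *a deterministic memoryless policy is optimal among all policies and has $\operatorname{CVaR}_\alpha\ge v$, and*
- *every memoryless policy has $\operatorname{CVaR}_\alpha\le v(\ln L+3)/L$.*

*It is also NP-hard to find a memoryless policy that exceeds the second bound in an MDP of the first kind. In particular, for each fixed rational $\alpha\le1/2$, approximating the best memoryless CVaR within any constant factor is NP-hard.*

The policy in Theorem 1 may depend on time. Our last result describes what happens without a clock. It is the only one stated for infinite-horizon problems.

**Theorem 4.** *Fix $\gamma\in(0,1)$ and $v\in(0,\gamma^2)$. There are $c,C>0$, depending only on $\gamma$ and $v$, such that the following holds for all $\alpha\le1/2$. Consider finite $\gamma$-discounted MDPs with rewards in $[0,1-\gamma]$ in which some policy has $\operatorname{CVaR}_\alpha\ge v$. Every such MDP has a deterministic stationary policy with CVaR at least $\alpha^C$. In some such MDP with three states, every stationary policy has CVaR at most $\alpha^c$.*

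## 5 Algorithm

The algorithm tries a geometric grid of rates. It attaches to each frozen-counter policy a certificate, which is a lower bound on its CVaR. For $L\ge L_0$ put

$$m=\lfloor L/K^2\rfloor,\qquad n=\lfloor m/K^2\rfloor,\qquad N=n/K .$$

Below, $\Psi_j$ and $D_j$ are evaluated at $s_0$.

> **Algorithm 1: Frozen-counter planning**
>
> **Input:** an episodic MDP, a risk level $\alpha$ and a target $v$.
>
> 1. For each $\lambda=2^i(L+1)\le2(L+1)/v$ with $i\ge0$, compute $\pi_{\lambda,0}$ and its certificate
> $$c_{\lambda,0}=\frac{\alpha-\Psi_0}{\alpha\lambda}.$$
> 2. If $L\ge L_0$, then for each $\lambda=L(1+\frac1{2K})^i\le2L/v$ with $i\ge0$, solve (1) for $j=0,\dots,n$. Compute $c_{\lambda,0}$ as above, and for $j\ge1$ compute
> $$c_{\lambda,j}=\frac{(\alpha-\Psi_{j-1})\ln N-N D_j}{\alpha\lambda}.$$
> 3. Return the policy with the largest certificate.

For large $L$ there are $O(L\ln L)$ rates. Each needs one backward pass that stores $O(L)$ numbers per state. The returns are never discretized.

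Finite precision suffices. If every chosen action is within $\xi$ of the minimum in (1), the proof of Proposition 1 acquires an extra term of at most $He^{\lambda x}\xi$. The certificates use only $e^{\lambda x}\le N\le L$. Hence $O(1+L+\log H)$ bits of accuracy keep the error within the slack in the constants of Theorem 1.

## 6 Hard Instances

The negative results rest on three environments.

**Decoy (Proposition 2).** There is one decision. The first action pays $0$ with probability $\alpha/2$ and $1/2$ otherwise. The second pays $x_0=\ln2/\ln\frac{1-\alpha}\alpha$ with probability $\alpha$ and $1$ otherwise.

**Walk or Gamble (Theorem 2).** Put

$$d=\lfloor L/K\rfloor,\qquad Q=\lfloor L\rfloor,\qquad \mu=\frac{2\alpha v}{1-d/Q}.$$

There is a path of states $y_1,\dots,y_d$. At the start:

- with probability $\mu Q^{d-k}$, the agent enters the path at $y_k$, having earned nothing;
- with probability $\alpha-\mu$, the episode ends with return $0$;
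- otherwise, it ends with return $1/2$.

At $y_k$ the agent may *walk*. This pays $1/(2d)$ and leads to $y_{k+1}$, or ends the episode if $k=d$. If $k\ge2$, it may instead *gamble*. This ends the episode, paying $0$ with probability $Q^{k-1-d}$ and $1/2$ otherwise. Idle states with zero reward make the MDP layered.

An agent that has just entered at $y_k$, $k\ge2$, should gamble. One that has walked there should keep walking. A memoryless policy cannot tell them apart.

**Wait or Gamble (Theorem 4).** There is a start state with zero reward, an absorbing winning state with reward $1-\gamma$, and an absorbing losing state with zero reward. Let $q=(1-v/\gamma^2)/2$. *Waiting* stays at the start with probability $q$ and wins otherwise. *Gambling* loses with probability $2\alpha$ and wins otherwise.

## 7 Related Work

Bäuerle and Ott (2011) optimize CVaR by adding the accumulated reward to the state. This augmentation underlies recent planning methods (Ávila Pires et al. 2025; Muni et al. 2026) and near-minimax regret bounds (Wang, Kallus, and Sun 2023; Chen 2026). The policies in these works use memory. Lim and Malik (2022) show that the usual memoryless CVaR-greedy rule need not find an optimal policy. Our negative results hold for every method that outputs a memoryless policy.

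The closest positive results use exponential utility, which admits optimal Markov policies (Howard and Matheson 1972). Marthe, Garivier, and Vernade (2023) prove that it and the mean are essentially the only continuous objectives that unaugmented distributional dynamic programming optimizes exactly. Hau, Petrik, and Ghavamzadeh (2023) and Marthe et al. (2025) use exponential-utility policies as surrogates for tail criteria. The case $j=0$ of our analysis is this Chernoff argument. Theorem 1 and Proposition 2 show that other memoryless policies have strictly better worst-case guarantees. We are not aware of an earlier tight bound on the CVaR lost by memoryless policies.

Mannor and Tsitsiklis (2011) separate policy classes and prove NP-hardness for mean-variance criteria. Lusena, Goldsmith, and Mundhenk (2001) prove inapproximability under partial observability. Our instances are fully observed, and the hardness factor asymptotically matches an algorithm.

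Several ingredients come from elsewhere. Replacing a threshold by a count of Poisson events is known as Erlangization (see Carr 1998). Repeatedly taking the first step of a freshly made plan is the naive behavior studied by Strotz (1955). The proof of Theorem 3 uses Label Cover with a long code (Bellare, Goldreich, and Sudan 1998). Turning a gap example into a hardness result follows the example of Raghavendra (2008), although our reduction needs no Unique Games assumption.

## 8 Conclusion

For episodic MDPs with nonnegative rewards and returns in $[0,1]$, and for $\alpha\le1/2$ and $v\le1/3$, memoryless policies retain a fraction $(1+o(1))\ln L/L$ of the achievable CVaR in the worst case. The same fraction is the threshold of efficient computation unless P = NP. The negative results apply to any learner that outputs such a policy, however well it explores.

The sharp constant is asymptotic. Our worst-case bound improves on that of exponential utility only for very large $L$, although Proposition 1 holds at every scale. The exact exponent in Theorem 4 remains open, as does the trade-off between CVaR and a bounded number of memory states.

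## Appendix

### A.1 Theoretical Analysis

The proofs use Lemmas 1–3, which appear in Section A.2.

**Proof of Proposition 1.** The claimed bound equals $\Psi_j(s)+(e^{\lambda x}-1)D_j(s)$. On the last layer this is at least $1$. We proceed by backward induction, for all $x\ge0$ at once.

Let $(r,s')$ be the outcome of the action $\pi_{\lambda,j}(s)$, and define the nonnegative random variables

$$A=\sum_{i=0}^j w_i(r)\Psi_{j-i}(s'),\qquad B=\sum_{i=0}^j w_i(r)D_{j-i}(s').$$

By the choice of action, $\mathbb EA=\Psi_j(s)$. The variable $A-B$ is the expression inside the expectation in (1) for $j-1$, and is zero if $j=0$. So $\mathbb E(A-B)\ge\Psi_{j-1}(s)$, which gives

$$\mathbb EB\le D_j(s).\tag{2}$$

Keeping only the term $i=0$ of $B$ gives

$$D_j(s')\le e^{\lambda r}B.\tag{3}$$

Since $\Psi_{j-i}=\sum_{k=i}^jD_{j-k}$, we have $A=\sum_{k=0}^j\ell_k(r)D_{j-k}(s')$. By Lemma 3(a),

$$\Psi_j(s')-A=\sum_{k=0}^j(1-\ell_k(r))D_{j-k}(s')\le(e^{\lambda r}-1)B.\tag{4}$$

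If $r\le x$, the induction hypothesis together with (3) and (4) gives

$$
\begin{aligned}
\mathbb P(Z\le x\mid r,s')&\le\Psi_j(s')+(e^{\lambda(x-r)}-1)D_j(s')\\
&\le A+(e^{\lambda r}-1)B+(e^{\lambda x}-e^{\lambda r})B\\
&=A+(e^{\lambda x}-1)B .
\end{aligned}
$$

If $r>x$, the conditional probability is zero because rewards are nonnegative, so the final bound still holds. Take expectations and apply (2). ∎

**Proof of Theorem 1.** All values are evaluated at $s_0$. Write $\sigma_j=\alpha-\Psi_j$, which is nonincreasing in $j$.

*The certificates are valid.* For $j=0$ this follows from Lemma 1(b) and Lemma 2. For $j\ge1$, Lemma 1(a) and Proposition 1 give

$$\operatorname{CVaR}_\alpha(\pi_{\lambda,j})\ge\frac1\alpha\int_0^{(\ln N)/\lambda}\big(\sigma_{j-1}-e^{\lambda x}D_j\big)\,dx\ge c_{\lambda,j}.$$

It remains to find a large certificate.

*Using the good policy.* By Lemma 1(e), some policy and some $b\in[v,1]$ satisfy

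$$\mathbb E(1-Z/b)^+\le\alpha-\varepsilon,\qquad\text{where }\varepsilon=\alpha v/b\ge e^{-L}.$$

Lemma 2 and Lemma 3(b) then give, for every $\lambda>0$ and $k\ge0$,

$$\frac1{k+1}\sum_{j=0}^k\sigma_j\ \ge\ \varepsilon-\ell_k(b).\tag{5}$$

We will also use the identity $\varepsilon/(\alpha\lambda)=v/(\lambda b)$.

*First bound.* Step 1 of the algorithm tries a rate with $\lambda b\in[L+1,2L+2]$. For this rate $\ell_0(b)\le\varepsilon/2$, so (5) gives $\sigma_0\ge\varepsilon/2$. Hence $c_{\lambda,0}\ge v/(4L+4)$.

*Second bound.* Step 2 tries a rate with

$$(1+1/K)L\le\lambda b\le(1+2/K)L .$$

Fix this rate. Then $1/(\lambda b)\ge(1-2/K)/L$. If $\sigma_0\ge K\varepsilon$, we get $c_{\lambda,0}\ge vK/(\lambda b)\ge v(K-2)/L$, and we are done.

Suppose instead that $\sigma_0<K\varepsilon$. By Lemma 3(c), $\ell_m(b)\le\varepsilon/K$. So (5) gives

$$\sum_{j=0}^m\sigma_j\ge(m+1)(1-1/K)\varepsilon .$$

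The first $n$ terms sum to at most $nK\varepsilon\le(m+1)\varepsilon/K$. Each of the remaining terms is at most $\sigma_n$. Therefore $\sigma_n\ge(1-2/K)\varepsilon>0$.

Next, $\sum_{j=1}^nD_j=\sigma_0-\sigma_n\le K\varepsilon$. So some $j\in\{1,\dots,n\}$ has $D_j\le\varepsilon/N$. For this $j$ we also have $\sigma_{j-1}\ge\sigma_n$. Using $3\le\ln N\le K$, we obtain

$$c_{\lambda,j}\ge\frac v{\lambda b}\big((1-2/K)\ln N-1\big)\ge\frac vL(\ln N-5).$$

Finally, $\ln N=K-5\ln K-o(1)$, which proves the bound for $L\ge L_0$. The running time was bounded in Section 5. ∎

**Proof of Corollary 1.** Take $\lambda b=(1+1/K)L$ and $m=\lfloor L/K^2\rfloor$. Lemma 2 and Lemma 3(c) give

$$\Psi_m(s_0)\le e^{-L}+\ell_m(b)\le(1+1/K)e^{-L}.$$

So $D_j(s_0)\le2e^{-L}/m$ for some $1\le j\le m$. Choose $x$ with $e^{\lambda x}=m/K$. Proposition 1 gives $\mathbb P(Z\le x)\le(1+3/K)e^{-L}$. For large $L$ we have $x\ge b(K-3\ln K-2)/L$. ∎

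**Proof of Proposition 2.** In Decoy, the two actions have CVaR $1/4$ and $x_0$. With $t=e^{-\lambda/2}$, their exponential losses are

$$E_1=\alpha/2+(1-\alpha/2)t,\qquad E_2=\alpha e^{-\lambda x_0}+(1-\alpha)t^2 .$$

If $\lambda\ge\ln\frac{1-\alpha}\alpha$, then $e^{-\lambda x_0}\le1/2$, so $E_2<E_1$. Otherwise $t>\alpha/(1-\alpha)$, and

$$E_1-E_2\ge t-\alpha-(1-\alpha)t^2=(1-t)\big((1-\alpha)t-\alpha\big)>0.$$

So the second action is always the unique minimizer. ∎

**Proof of Theorem 2.** We first check that Walk or Gamble is well defined. For large $L$ we have $d/Q\le1/3$, so $\mu\le3\alpha v=3e^{-L}\le\alpha$. The entry probabilities sum to at most

$$2\mu Q^{d-1}\le6e^{-L}e^{K(d-1)}\le6/L\le1/2 .$$

Since $\alpha-\mu\le1/2$, the initial probabilities are valid. Every return is at most $1$.

Consider the policy that walks to the end if it entered at $y_1$, and otherwise gambles on entry. Its return is $0$ or $1/2$, and

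$$\mathbb P(Z=0)=\alpha-\mu+\sum_{k=2}^d\mu Q^{d-k}Q^{k-1-d}\le\alpha-\mu(1-d/Q)=\alpha-2\alpha v .$$

By Lemma 1(a), its CVaR is at least $v$.

Now take a deterministic memoryless policy. We claim that its return equals $1/(2d)$ with probability at least $\mu$.

- If it never gambles, this happens whenever the agent enters at $y_d$, which has probability $\mu$.
- Otherwise, let $y_k$ be the first state at which it gambles. An agent that enters at $y_{k-1}$ walks once and then gambles. The probability of entering there and losing is $\mu Q^{d-k+1}Q^{k-1-d}=\mu$.

So the distribution function of the return satisfies $F(0)\ge\alpha-\mu$ and $F(1/(2d))\ge\alpha$. By Lemma 1(a), the CVaR is at most

$$\frac{\mu}{2d\alpha}=\frac{v}{d(1-d/Q)}=v\,\frac{K+1+o(1)}L .$$

No state is visited twice, so a randomized memoryless policy is a mixture of deterministic ones. Lemma 1(c) extends the bound to it. ∎

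**Proof of Theorem 3.** We use the hardness of Label Cover (Arora et al. 1998; Raz 1998), in the following form.

> For every $\delta>0$ there are finite sets $I,J$ and a polynomial-time map from formulas $\varphi$ to bipartite multigraphs $(U,W,E)$ with functions $f_e:I\to J$ for $e\in E$. Say that labelings $g:U\to I$ and $g':W\to J$ satisfy $e=(u,w)$ if $f_e(g(u))=g'(w)$. If $\varphi$ is satisfiable, some labelings satisfy every edge. Otherwise no labelings satisfy more than a $\delta$-fraction of the edges.

Discard the unreachable states of $M$. Let $\Sigma$ be the finite set of its possible histories that end in a nonterminal state. Choose $\delta$ with $H\sqrt{|\Sigma|\delta}\le\eta$. A *fresh* vertex means the left endpoint of an independent, uniformly random edge.

*Construction.* The MDP $M_\varphi$ uses two steps for each step of $M$.

- A *sender state* is a pair $(h,u)\in\Sigma\times U$. Its actions are the labels $i\in I$. The environment draws a uniform edge $e=(u,w)$ at $u$. It then draws $x\in\Sigma^J$ uniformly subject to $x_{f_e(i)}=h$. It moves with zero reward to $(s,w,x)$, where $s$ is the last state of $h$.
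- At a *receiver state* $(s,w,x)$, an action is a pair $(\hat h,a)$, where $\hat h\in\Sigma$ ends in $s$ and $a$ is an action of $M$ at $s$. The environment draws $(r,s')$ as in $M$ and pays $r$. If $s'$ is terminal, the episode ends. Otherwise it moves to $(h',u')$, where $h'$ is $\hat h$ extended by $(a,r,s')$ and $u'$ is fresh.

The initial state leads to the sender state with history $(s_0)$ and a fresh vertex. Since $\Sigma$, $I$ and $J$ do not depend on $\varphi$, the construction takes polynomial time.

*Property 1.* A policy of $M$ can simulate all the auxiliary randomness. Conversely, a history-dependent policy of $M_\varphi$ observes the underlying trajectory of $M$ and controls its actions.

*Property 2.* Let $g,g'$ satisfy every edge. The sender at $(h,u)$ plays $g(u)$. The receiver sets $\hat h=x_{g'(w)}$ and plays the action that the given policy of $M$ prescribes at $\hat h$. It acts arbitrarily if $\hat h$ does not end in $s$. Since $f_e(g(u))=g'(w)$, induction shows that $\hat h$ is always the true history.

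*Property 3.* Fix a memoryless policy of $M_\varphi$ and a history $h$. Let $\nu_h$ be the law of $(w,x)$ produced from $(h,u)$ with $u$ fresh. Let $\nu$ be the law under which $w$ is the right endpoint of a uniform edge and $x$ is independent and uniform. Put $q_w(k)=\mathbb P(f_e(i)=k\mid w)$, where $i$ is the sender's label. Then

$$\frac{d\nu_h}{d\nu}(w,x)=|\Sigma|\sum_{k\in J}q_w(k)\mathbf 1\{x_k=h\}.$$

Given $w$, this density has mean one under $\nu$, and the indicators are independent. Its variance is therefore

$$(|\Sigma|-1)\ \mathbb E_w\sum_kq_w(k)^2 .$$

Label each $u$ at random according to the policy at $(h,u)$, and label each $w$ independently according to $q_w$. The expected fraction of satisfied edges is exactly $\mathbb E_w\sum_kq_w(k)^2$. As $\varphi$ is unsatisfiable, this is at most $\delta$. By Cauchy–Schwarz, $\nu_h$ is within total variation $\sqrt{|\Sigma|\delta}$ of $\nu$.

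In each round, condition on everything before the fresh vertex is drawn. The pair $(w,x)$ then has law $\nu_h$. Replacing it by an independent draw from $\nu$ in all $H$ rounds changes the return law by at most $\eta$ in total variation.

After this replacement, the action of $M$ taken at $s$ is distributed as the receiver's action averaged over $(w,x)\sim\nu$, independently of the past. This is a memoryless policy of $M$. ∎

**Proof of Corollary 2.** Apply Theorem 3 to Walk or Gamble with $\eta=\alpha v/L$. Every policy of $M$ is a mixture of finitely many deterministic ones. By Lemma 1(c), some deterministic policy is therefore optimal. If $\varphi$ is satisfiable, Properties 1 and 2 give the first case. Otherwise Property 3, Theorem 2 and Lemma 1(d) give the second.

All returns in $M_\varphi$ are multiples of $1/(2d)$, so the CVaR of a given memoryless policy can be computed in polynomial time. A search algorithm would thus distinguish the two cases. For the last claim, note that $L/(\ln L+3)\to\infty$ as $v\to0$ with $\alpha$ fixed. ∎

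**Proof of Theorem 4.** *The hard instance.* In Wait or Gamble, consider waiting once and then gambling. The return is at least $\gamma^2$ except with probability $2\alpha q$. So this policy has CVaR at least $\gamma^2(1-2q)=v$.

A stationary policy that gambles with probability at least $1/2$ has $\mathbb P(Z=0)\ge\alpha$, so its CVaR is zero. Any other stationary policy is still at the start at time $T$ with probability at least $(q/2)^T$, and in that event $Z\le\gamma^{T+1}$. Take $T=\lfloor\ln(1/\alpha)/\ln(2/q)\rfloor$. The event then has probability at least $\alpha$, so the CVaR is at most $\gamma^{T+1}\le\alpha^c$, where $c=\ln(1/\gamma)/\ln(2/q)$.

*The guarantee.* Let $z_t$ be the undiscounted sum of the first $t$ rewards. Choose $k$ with $\gamma^k\le v/4$, and put

$$\varepsilon=\frac{\alpha v}8,\qquad\lambda=\frac4v\ln\frac1\varepsilon,\qquad\theta=\frac v{8k}.$$

For a policy with CVaR at least $v$, Lemma 1(a) gives $v\le v/2+(1-F(v/2)/\alpha)^+$. So $F(v/2)\le\alpha(1-v/2)$. Since $z_k\ge Z-\gamma^k$, this policy satisfies

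$$\mathbb Ee^{-\lambda z_k}\le\alpha(1-v/2)+\varepsilon.\tag{6}$$

Define an operator on functions from states to $[\varepsilon,1]$ by

$$(\mathcal BV)(s)=\min\Big\{1,\ e^\theta\min_a\mathbb E\big[e^{-\lambda r}V(s')+\varepsilon(1-e^{-\lambda r})\mid s,a\big]\Big\}.$$

It is monotone and continuous and preserves this range. So the iterates $\mathcal B^t1$ decrease to a fixed point $V$. Induction on $t$ shows that, for every policy started at $s$,

$$(\mathcal B^t1)(s)\le e^{t\theta}\,\mathbb E\big[\varepsilon+(1-\varepsilon)e^{-\lambda z_t}\big].$$

Taking $t=k$ and using (6), we get

$$V(s_0)\le e^{v/8}\alpha(1-v/4)\le\alpha(1-v/16).$$

Let $\pi$ be a deterministic stationary policy that attains the inner minimum for $V$. We claim that

$$\mathbb E^\pi_se^{-\lambda z_t}\le V(s)\max\{1,e^{-\theta t}/\varepsilon\}.$$

This holds for $t=0$ because $V\ge\varepsilon$, and it is trivial wherever $V(s)=1$. At every other state, the fixed-point equation gives $\mathbb E^\pi_s[e^{-\lambda r}V(s')]\le e^{-\theta}V(s)$, which is the induction step.

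Take $T=\lceil\ln(1/\varepsilon)/\theta\rceil$. Then $\mathbb E^\pi e^{-\lambda z_T}\le\alpha(1-v/16)$. By Lemma 1(b) and $Z\ge\gamma^Tz_T$,

$$\operatorname{CVaR}_\alpha(\pi)\ge\frac{\gamma^Tv}{16\lambda}.$$

For $\alpha\le1/2$, both $T$ and $\lambda$ are at most a constant, depending on $\gamma$ and $v$, times $\ln(1/\alpha)$. So the right side is at least $\alpha^C$ for a suitable $C$. ∎

### A.2 Technical lemmas

The facts in the first lemma are standard. Part (a) is a form of an identity also used by Keramati et al. (2020).

**Lemma 1.** *Let $Z\ge0$ be bounded, with distribution function $F$.*

- (a) $\operatorname{CVaR}_\alpha(Z)=\frac1\alpha\int_0^\infty(\alpha-F(x))^+dx$.
- (b) $\operatorname{CVaR}_\alpha(Z)\ge(\alpha-\mathbb Ee^{-\lambda Z})/(\alpha\lambda)$ *for every $\lambda>0$.*
- (c) *The CVaR of a finite mixture of laws is at most the largest CVaR of a component.*
- (d) *If two laws on $[0,1]$ are within total variation $\eta$, their CVaRs differ by at most $\eta/\alpha$.*
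- (e) *If $Z\le1$ and $\operatorname{CVaR}_\alpha(Z)\ge v>0$, then $\mathbb E(1-Z/b)^+\le\alpha-\alpha v/b$ for some $b\in[v,1]$.*

*Proof.* For $b\ge0$, the objective in the definition of CVaR equals $\frac1\alpha\int_0^b(\alpha-F(x))dx$. The integrand is nonincreasing, which gives (a). Part (d) follows from (a).

For (b), take $b=1/\lambda$ and use $(1-\lambda Z)^+\le e^{-\lambda Z}$. Part (c) holds because CVaR is a supremum of affine functions of the law.

For (e), the supremum is attained at some $b\in[0,1]$. The objective is at most $b$, so $b\ge v$. Now rearrange $b-\mathbb E(b-Z)^+/\alpha\ge v$. ∎

**Lemma 2.** *For all $j\ge0$ we have $0\le\Psi_{j-1}\le\Psi_j$. Every policy satisfies $\Psi_j(s_0)\le\mathbb E\,\ell_j(Z)$. Under $\pi_{\lambda,0}$ we have $\Psi_0(s_0)=\mathbb Ee^{-\lambda Z}$.*

*Proof.* The first and last statements follow from (1) by backward induction.

For the second, a sum of independent Poisson variables is Poisson, so

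$$\ell_j(r+x)=\sum_{i=0}^jw_i(r)\,\ell_{j-i}(x).$$

Also $\ell_j(0)=1$. Backward induction, for all $j$ at once, now shows that $\Psi_j(s)$ is at most the conditional expectation of $\ell_j$ of the remaining return, given any history that ends in $s$. ∎

**Lemma 3.** *Let $k\ge0$, $x\ge0$ and $b>0$.*

- (a) $1-\ell_k(x)\le(e^{\lambda x}-1)\,w_k(x)$.
- (b) $\frac1{k+1}\sum_{j=0}^k\ell_j(x)\le(1-x/b)^++\ell_k(b)$.
- (c) *If $L\ge L_0$, $m=\lfloor L/K^2\rfloor$ and $\lambda b\ge(1+1/K)L$, then $\ell_m(b)\le e^{-L}/K$.*

*Proof.* (a) Since $(k+i)!\ge k!\,i!$, we have $w_{k+i}(x)\le w_k(x)(\lambda x)^i/i!$. Sum over $i\ge1$.

(b) We have $\ell_j'=-\lambda w_j$, so each $\ell_j$ is nonincreasing. The average has derivative $-\lambda\ell_k/(k+1)$, so it is nonincreasing and convex. It equals $1$ at $0$ and is at most $\ell_k(b)$ at $b$. Use the chord on $[0,b]$ and monotonicity beyond $b$.

(c) By monotonicity we may assume that $\Lambda=\lambda b$ equals $(1+1/K)L$. Let $X$ be Poisson with mean $\Lambda$, and let $t=m/\Lambda\le1$. Then

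$$\ell_m(b)\le t^{-m}\,\mathbb Et^X=\exp\big(-\Lambda+m\ln(e\Lambda/m)\big).$$

Here $m\ln(e\Lambda/m)=O(L\ln K/K^2)=o(L/K)$. For large $L$, the right side is therefore at most $e^{-L-L/(2K)}\le e^{-L}/K$. ∎
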